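# Dependence between Gaussian random vectors under nonlinear transformations: a sharp volume criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pair of random vectors is at least as dependent as another if it can be turned into the other by transforming each vector separately. This article studies that ordering for Gaussian copulas, allowing arbitrary nonlinear and randomized transformations. The central quantity is the dependence volume $\mathcal V_m$, the product of $\rho^2/(1-\rho^2)$ over the $m$ largest canonical correlations. We show that no $\mathcal V_m$ can increase, whatever the dimensions. Conversely, a target with $m$ nonzero canonical correlations is produced exactly by every source whose $\mathcal V_m$ exceeds a constant depending only on the target. One number thus decides, up to a constant factor, which sources can produce a given target. It also follows that the leading canonical variates retain the largest mutual information, Hellinger distance and Pearson distance among all reductions of the same dimension that have a Gaussian copula. An extension of the inequalities to $k$ random vectors is given as well.

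## 1. Introduction

For two jointly normal random variables with correlation $\rho$, it is clear what "more dependent" means. Adding noise lowers $|\rho|$ to any desired value, and by the theorem of Gebelein (1941) and Lancaster (1957) no pair of transformations can raise it. Agreement with $|\rho|$ in this case is one of the postulates of Rényi (1959).

For two random vectors, $\rho$ is replaced by the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ of Hotelling (1936), which can be summarized in many ways. Mordant and Segers (2022) measure dependence by optimal transport. De Keyser and Gijbels (2023) give axioms for dependence between $k$ vectors, and compute and estimate $\Phi$-divergence measures in Gaussian copula models. For two Gaussian vectors, the latter measures are functions of the canonical correlations alone (Butucea et al., 2026). Behind the choice of a measure lies a question that does not refer to any measure: which Gaussian dependence structures can be obtained from a given one by transforming each vector separately?

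In information theory this is a problem of non-interactive simulation. Known obstructions include the maximal correlation (Witsenhausen, 1975), the further singular values of the conditional expectation operator (Kang and Ulukus, 2011), and hypercontractivity (Kamath and Anantharam, 2016). Ghazi et al. (2016) and Heilman and Tarter (2022) treat approximate simulation of finite distributions from unlimited copies of a source. Li and El Gamal (2017) and Yu (2026) treat exact generation of continuous distributions from perfectly shared randomness. Closest to our setting, Painsky and Tishby (2018) look for separate transformations that make two vectors Gaussian while retaining much of their mutual information, and they bound what is attainable by nonlinear canonical correlations.

Here we solve the exact problem for one copy of a Gaussian source, up to a constant depending on the target. Put $\mathcal V_m=\prod_{i\le m}\rho_i^2/(1-\rho_i^2)$. For a target $\mathbf Y$ with $m$ nonzero canonical correlations and any source $\mathbf X$, we prove that
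$$
\mathcal V_m(\mathbf X)\ge C(\mathbf Y)\quad\Longrightarrow\quad \mathbf X\text{ produces }\mathbf Y\quad\Longrightarrow\quad \mathcal V_m(\mathbf X)\ge\mathcal V_m(\mathbf Y).
$$
The second implication extends the Gebelein–Lancaster bound to $m$ canonical pairs and is attained by linear maps. The first needs nonlinear maps, and it holds however unevenly the dependence of the source is spread over its canonical pairs.

Section 2 introduces the ordering. Section 3 contains the two implications and their consequences for $\Phi$-dependence and perfect dependence. Section 4 treats $k$ random vectors, and Section 5 gives a short discussion. The proofs of Theorems 1–3 are in the Appendix.

## 2. Notation and axioms

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_k)$ and $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_k)$ each consist of $k$ random vectors with continuous univariate marginals. The dimensions of $\mathbf X_i$ and $\mathbf Y_i$ may differ.

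**Definition 1. (local transformations)** The source $\mathbf X$ *produces* the target $\mathbf Y$, written $\mathbf X\succeq\mathbf Y$, if
$$
\big(T_1(\mathbf X_1,E_1),\dots,T_k(\mathbf X_k,E_k)\big)\overset{d}{=}\mathbf Y
$$
for some measurable maps $T_i$, where $E_1,\dots,E_k$ are independent uniform variables, independent of $\mathbf X$.

This relation is transitive and depends only on the two copulas. It corresponds to the following data processing axiom for a dependence measure $\mathcal D$.

> (DP) If $\mathbf X\succeq\mathbf Y$, then $\mathcal D(\mathbf X)\ge\mathcal D(\mathbf Y)$.

Axiom (DP) contains the invariance under permutations within a vector and under monotone transformations required in axioms (A1), (A6) and (A7) of De Keyser and Gijbels (2023). It is satisfied by each of their measures $\mathcal D_\Phi$, the $\Phi$-divergence between the joint law and the product of the laws of the $\mathbf X_i$.

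From now on, all sources and targets have Gaussian copulas with nonsingular correlation matrices, and we identify them with their normal scores. For $k=2$, let $1>\rho_1\ge\rho_2\ge\cdots$ and $1>\sigma_1\ge\sigma_2\ge\cdots$ be the canonical correlations of $\mathbf X$ and $\mathbf Y$, continued by zeros. We use three classical facts.

* (G1) After invertible linear maps, the source is a pair $(U,V)$ of standard normal vectors whose components $(U_i,V_i)$ are independent pairs with correlations $\rho_i$. Uncorrelated components can be absorbed in the $E_i$. The same holds for the target.
* (G2) If $\sigma_i\le\rho_i$ for all $i$, then $\mathbf X\succeq\mathbf Y$, by adding Gaussian noise.
* (G3) If $\mathbf X\succeq\mathbf Y$, then $\sigma_1\le\rho_1$ (Gebelein–Lancaster).

We also write $\rho$ and $\sigma$ for the corresponding diagonal matrices.

## 3. Dependence volumes

Throughout this section, $k=2$.

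### *3.1. Definition and properties*

**Definition 2. (dependence volumes)** Let $\kappa(\rho)=\rho^2/(1-\rho^2)$. For $m\ge1$ and $\lambda\ge0$ with $\lambda\rho_1^2<1$, put
$$
\mathcal V_{m,\lambda}(\mathbf X)=\prod_{i=1}^m\frac{\kappa(\rho_i)}{1-\lambda\rho_i^2}.
$$
The $m$-th *dependence volume* is $\mathcal V_m=\mathcal V_{m,0}$.

The number $\kappa(\rho_i)$ is the signal-to-noise ratio in the regression of $V_i$ on $U_i$. Hence $\mathcal V_m^{1/2}$ is the largest factor by which the regression map, measured in units of the noise, expands $m$-dimensional volume.

**Theorem 1.** *If $\mathbf X\succeq\mathbf Y$, then for every $m\ge1$ and every $\lambda\ge0$ with $\lambda\rho_1^2<1$,*
$$
\mathcal V_{m,\lambda}(\mathbf Y)\le\mathcal V_{m,\lambda}(\mathbf X).\tag{1}
$$

Equality holds when $\mathbf Y$ consists of the first $m$ canonical pairs of $\mathbf X$. The correlations $\rho_{m+1},\rho_{m+2},\dots$ do not enter (1), however many there are and however much information they carry.

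**Example 1.** Take $\rho=(0.99,0.1)$ and $\sigma=(0.8,0.8)$. The source has the larger maximal correlation and the larger mutual information ($1.96$ against $1.02$).

It also passes the full singular value test. The singular values of the conditional expectation operator are the products of powers of the canonical correlations. For $n\ge1$, the target has $(n+1)(n+2)/2$ of them that are at least $0.8^n$. Counting lattice points shows that the source has at least $\max\{22n,n^2\}$, which is more.

Nevertheless $\mathcal V_2(\mathbf X)<0.5$ and $\mathcal V_2(\mathbf Y)>3$, so $\mathbf X$ does not produce $\mathbf Y$. This remains so after appending to $\mathbf X$ any number of independent pairs with correlation $0.1$.

The parameter $\lambda$ is what allows us to pass from volumes to $\Phi$-dependence. For $\alpha\ne0,1$, let $\Phi_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$, and let $\Phi_1(t)=t\log t$. Up to positive factors, $\alpha=\frac12,1,2$ give the Hellinger distance, the mutual information and the Pearson distance.

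**Proposition 1.** *Let $\mathbf X^{(m)}$ consist of the first $m$ canonical pairs of $\mathbf X$. If $\mathbf X\succeq\mathbf Y$ and one of $\mathbf Y_1,\mathbf Y_2$ has dimension at most $m$, then $\mathcal D_{\Phi_\alpha}(\mathbf Y)\le\mathcal D_{\Phi_\alpha}(\mathbf X^{(m)})$ for every $\alpha\neq0$.*

*Proof.* Put $a=\alpha-1$. If $a^2\rho_1^2\ge1$, the right-hand side is infinite, so assume $a^2\rho_1^2<1$. For a bivariate Gaussian copula density $c$ with squared correlation $x\le\rho_1^2$, a Gaussian integral gives
$$
\int c^\alpha=(1-x)^{-a/2}(1-a^2x)^{-1/2}.
$$
Hence $\mathcal D_{\Phi_\alpha}(\mathbf Y)$ is an increasing function of $\sum_iF(\sigma_i^2)$, where
$$
F(0)=0,\qquad F'(x)=\frac{1-ax}{2(1-x)(1-a^2x)}>0.
$$
This also holds for $\alpha=1$, and likewise for $\mathbf X^{(m)}$. The function $G(x)=\log\big(x/((1-x)(1-a^2x))\big)$ is increasing, and
$$
\frac{F'(x)}{G'(x)}=\frac{x}{2(1+ax)}
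$$
is positive and increasing. So $F\circ G^{-1}$ is increasing and convex.

Let $n\le m$ be the number of nonzero $\sigma_i$. By (1) with $\lambda=a^2$, the vector $(G(\sigma_i^2))_{i\le n}$ is weakly majorized by $(G(\rho_i^2))_{i\le n}$. Sums of an increasing convex function respect weak majorization (Marshall et al., 2011). Therefore $\sum_{i\le n}F(\sigma_i^2)\le\sum_{i\le m}F(\rho_i^2)$. ∎

### *3.2. Perfect dependence*

As $\rho_1\to1$, every $\Phi$-dependence tends to its maximal value, regardless of the other canonical correlations. One may ask what a source close to this perfect dependence can actually produce. The answer is our main result.

**Theorem 2.** *For every $m\ge1$ and $\sigma_1\in(0,1)$ there is a finite constant $C(m,\sigma_1)$ with the following property. If $\mathbf Y$ has at most $m$ nonzero canonical correlations, the largest being $\sigma_1$, then*
$$
\mathcal V_m(\mathbf X)\ge C(m,\sigma_1)\quad\Longrightarrow\quad\mathbf X\succeq\mathbf Y .
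$$

The source needs no more than $m$ canonical pairs, and the law of $\mathbf Y$ is obtained exactly. Together, Theorems 1 and 2 give the following characterization.

**Corollary 1.** *For a sequence of sources $\mathbf X^{[n]}$ of arbitrary dimensions, the following are equivalent.*

1. *Every target with at most $m$ nonzero canonical correlations is produced by $\mathbf X^{[n]}$ for all large $n$.*
2. $\mathcal V_m(\mathbf X^{[n]})\to\infty$.

**Example 2.** Let the source have canonical correlations $(\rho_1,\varepsilon,\dots,\varepsilon)$, with at least $m-1$ copies of $\varepsilon$. Let the target have $m$ canonical correlations equal to a fixed $\sigma_1$. As $\varepsilon\to0$, the critical value of $\rho_1$ above which the target can be produced satisfies
$$
1-\rho_1\asymp\varepsilon^{2(m-1)},
$$
uniformly in the number of weak pairs. In particular, the Pillai trace $\sum_i\rho_i^2$ can be raised from about $1$ to about $m$. It therefore violates (DP) within the Gaussian family.

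*Remark 1.* The ratio of the two thresholds for $\mathcal V_m(\mathbf X)$ has to depend on the target. Take $m=2$, $\sigma_2=\sigma_1$ and $\rho_2^2=1/2$. Then (1) with $\lambda=\sigma_1^2$ shows that $\mathbf X\succeq\mathbf Y$ forces $\mathcal V_2(\mathbf X)\ge\mathcal V_2(\mathbf Y)/(8(1-\sigma_1^2))$.

## 4. An extension to $k$ random vectors

Let $\mathbf R$ be the correlation matrix of $\mathbf X=(\mathbf X_1,\dots,\mathbf X_k)$, and let $\boldsymbol\Omega_0$ be the block diagonal part of $\mathbf R^{-1}$. Denote by $\theta_1(\mathbf X)\ge\theta_2(\mathbf X)\ge\cdots$ the positive eigenvalues of $\mathbf R\boldsymbol\Omega_0-\mathbf I$, continued by zeros.

**Theorem 3.** *Let $k\ge2$. If $\mathbf X\succeq\mathbf Y$, then for every $m\ge1$,*
$$
\prod_{i=1}^m\theta_i(\mathbf Y)\le\prod_{i=1}^m\theta_i(\mathbf X).
$$

*Remark 2.* The symmetric matrix $\boldsymbol\Omega_0-\mathbf R^{-1}$ has trace zero, so $\theta_1(\mathbf X)=0$ if and only if the $k$ vectors are independent. For $k=2$, one finds $\theta_i=\rho_i/(1-\rho_i)$.

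## 5. Discussion

We compared Gaussian dependence structures by asking which can be transformed into which. The dependence volumes never increase, and for a given target a single volume separates the sources that produce it from those that do not, up to a constant factor. The volumes also distinguish ways of approaching perfect dependence along which each $\Phi$-dependence has the same limit.

The results concern exact laws, and we make no claim about targets that are only approximately Gaussian. The constant obtained in Theorem 2 is very large, and its best value is open. We also do not know whether Proposition 1 holds for every convex $\Phi$, or what the converse of Theorem 3 should be when $k\ge3$.

## References

Butucea, C., Delmas, J.-F., Dutfoy, A. and Schoonaert, A. (2026). The Csiszár order for ranking the importance of input random variables. arXiv:2611.25994.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

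De Keyser, S. and Gijbels, I. (2023). Parametric dependence between random vectors via copula-based divergence measures. arXiv:2302.13611.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Ghazi, B., Kamath, P. and Sudan, M. (2016). Decidability of non-interactive simulation of joint distributions. arXiv:1607.04322.

Heilman, S. and Tarter, A. (2022). Dimension-free noninteractive simulation from Gaussian sources. arXiv:2202.09309.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* 28, 321–377.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12, 981–983.

Kamath, S. and Anantharam, V. (2016). On non-interactive simulation of joint distributions. *IEEE Trans. Inform. Theory* 62, 3419–3435.

Kang, W. and Ulukus, S. (2011). A new data processing inequality and its applications in distributed source and channel coding. *IEEE Trans. Inform. Theory* 57, 56–69.

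Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44, 289–292.

Li, C. T. and El Gamal, A. (2017). Distributed simulation of continuous random variables. *IEEE Trans. Inform. Theory* 63, 6329–6343.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Mittal, U. and Phamdo, N. (2002). Hybrid digital–analog (HDA) joint source–channel codes for broadcasting and robust communications. *IEEE Trans. Inform. Theory* 48, 1082–1102.

Mordant, G. and Segers, J. (2022). Measuring dependence between random vectors via optimal transport. *J. Multivariate Anal.* 189, 104912.

Painsky, A. and Tishby, N. (2018). Gaussian lower bound for the information bottleneck limit. *J. Mach. Learn. Res.* 18. arXiv:1711.02421.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10, 441–451.

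Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113.

Yu, L. (2026). Exact common information and exact channel synthesis for correlated Gaussian sources. arXiv:2608.26012.

# Appendix

We write $\mathrm{KL}$ for the Kullback–Leibler divergence, $I$ for mutual information, and $\mathrm{mmse}(T|W)=\mathbb E|T-\mathbb E[T|W]|^2$. The Donsker–Varadhan inequality states that $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. In particular, if $Z\in\mathbb R^n$ has law $Q$ and $0<c<1$, then
$$
c\,\mathbb E|Z|^2\le2\,\mathrm{KL}\big(Q\,\|\,\mathcal N(0,\mathbf I)\big)-n\log(1-c).\tag{A.1}
$$

The following lemma is used for Theorems 1 and 3. The choice of $W$ in its proof is the reverse water-filling of rate distortion theory (Cover and Thomas, 2006).

**Lemma 1.** *Let $a_1\ge\dots\ge a_d>0$ and $b_1,\dots,b_m>0$. Suppose that for each $L\ge1$ there is a random vector $(S,T)\in\mathbb R^d\times\mathbb R^m$ such that, as $L\to\infty$:*

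1. $T\sim\mathcal N(0,L\,\mathrm{diag}(b_1,\dots,b_m))$;
2. $\sum_i\mathbb ES_i^2/a_i\le mL+o(L)$;
3. $\mathbb E\exp\big((|T-T'|^2-|S-S'|^2)/16\big)=O(1)$, *where $(S',T')$ is an independent copy.*

*Then $m\le d$ and $b_1\cdots b_m\le a_1\cdots a_m$.*

*Proof.* Fix $r>0$. For each $i$ with $a_i>r$ and $\mathbb ES_i^2>0$, let $W_i$ be $S_i$ plus independent centred Gaussian noise of variance $\mathbb ES_i^2/(a_i/r-1)$. The capacity bound for Gaussian channels gives
$$
I(S,T;W)=I(S;W)\le J:=\tfrac12\sum_i\log^+(a_i/r).
$$
Estimate these $S_i$ linearly from $W_i$, and the others by zero. Each mean squared error is at most $r\,\mathbb ES_i^2/a_i$, so $\mathrm{mmse}(S|W)\le rmL+o(L)$.

Now take two copies of $(S,T)$ that are conditionally independent given $W$. Their mutual information is at most $J$. The Donsker–Varadhan inequality and condition 3 give
$$
\tfrac18\big(\mathrm{mmse}(T|W)-\mathrm{mmse}(S|W)\big)\le J+O(1).
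$$
Hence $\mathrm{mmse}(T|W)\le rmL+o(L)$. Since the Gaussian law maximizes entropy for a given second moment,
$$
J\ge I(T;W)\ge\frac12\sum_{i\le m}\log(Lb_i)-\frac m2\log\frac{\mathrm{mmse}(T|W)}m .
$$
Letting $L\to\infty$ yields $\sum_{i\le m}\log(b_i/r)\le\sum_{i\le d}\log^+(a_i/r)$. Letting $r\to0$ shows that $m\le d$, and $r=a_m$ gives the product inequality. ∎

## Proof of Theorem 1

We may assume $\sigma_m>0$. Put source and target in the form (G1), and keep only the first $m$ pairs of the target. Then $Y_1-U-V-Y_2$ is a Markov chain, whose law we call $P$. By (G3), $\lambda\sigma_i^2<1$.

Let $Q$ be the law under which the components of $Y_1$ are independent $\mathcal N(0,L/(1-\lambda\sigma_i^2))$, while the conditional law of $(U,V,Y_2)$ given $Y_1$ is unchanged. All expectations below are under $Q$.

*Second moments.* Data processing and convexity of $\mathrm{KL}$ give
$$
\mathrm{KL}(Q_U\|P_U)\le\mathrm{KL}(Q_{Y_1}\|P_{Y_1})\le\tfrac12\mathbb E|Y_1|^2,
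$$
$$
\mathrm{KL}(Q_{Y_2}\|P_{Y_2})\le\mathrm{KL}(Q_V\|P_V)\le\tfrac12\mathbb E|\rho U|^2+O(1).
$$
Since $c$ in (A.1) can be arbitrarily close to $1$, we obtain
$$
\mathbb E|U|^2\le\mathbb E|Y_1|^2+o(L),\qquad \mathbb E|\sigma Y_1|^2\le\mathbb E|Y_2|^2\le\mathbb E|\rho U|^2+o(L).
$$
Consequently
$$
\sum_i(1-\lambda\rho_i^2)\,\mathbb EU_i^2\le mL+o(L).\tag{A.2}
$$

*Two copies.* Put $S_i=\kappa(\rho_i)^{1/2}U_i$ and $T_i=\kappa(\sigma_i)^{1/2}Y_{1i}$. The Hellinger affinity $\int\sqrt{pp'}$ between the laws of $Y_2$ given two values of $Y_1$ is $e^{-|T-T'|^2/8}$. The affinity between the laws of $V$ given two values of $U$ is $e^{-|S-S'|^2/8}$.

The law of $Y_2$ given $Y_1$ arises by mixing the laws of $V$ given $U$ and then applying a fixed Markov kernel. The affinity is jointly concave and does not decrease under a kernel. Hence, for independent copies,
$$
\mathbb E\big[e^{-|S-S'|^2/8}\,\big|\,Y_1,Y_1'\big]\le e^{-|T-T'|^2/8}\quad\text{a.s.}
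$$
By Jensen's inequality, this gives condition 3 of Lemma 1. Conditions 1 and 2 hold, by (A.2), with $a_i=\kappa(\rho_i)/(1-\lambda\rho_i^2)$ and $b_i=\kappa(\sigma_i)/(1-\lambda\sigma_i^2)$. The lemma yields (1). ∎

## Proof of Theorem 2

We call the transformation of $U$ side 1 and that of $V$ side 2. The strongly correlated coordinates let the two sides agree, with rare errors, on a box. Inside a box, one side applies a linear map, so that the other side knows its output up to Gaussian noise and can shape the joint law. Splitting a signal into a label and a linearly transmitted residual is familiar from hybrid digital–analog coding (Mittal and Phamdo, 2002). To obtain the target exactly, we balance all large terms by a fixed point argument and cancel the remainder using a symmetry of the source.

### *Step 1: conventions and reductions*

The case $m=1$ is (G2), so let $m\ge2$. Fix $s\in(\sigma_1,1)$. For $z=(x,y)\in\mathbb R^m\times\mathbb R^m$, put
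$$
r(z)^2=\frac{|x|^2-2s\langle x,y\rangle+|y|^2}{1-s^2},
$$
and let $t$ be the probability density proportional to $e^{-r^2/2}$. Let $\gamma_v$ be the $\mathcal N(0,v\mathbf I_m)$ density, with $\gamma_0$ the unit mass at $0$. Write $F^{[v,v']}=F*(\gamma_v\otimes\gamma_{v'})$. All $m$ canonical correlations of $t^{[v,v]}$ equal $s/(1+v)$. By (G2), it suffices to produce $t^{[v,v]}$ for a sufficiently small $v$.

Put $q=\sqrt{(1+s)/2}$ and $c_0=\sqrt{1-s^2}/2$, and fix $q<q'<a<b<1$. Define the norms
$$
r_1=\max\{r,|y|/q\},\qquad r_2=\max\{r,|x|/q\}.
$$
Then $r\ge\max\{|x|,|y|\}$. Also $r_1=r$ if $|x|\ge|y|$, and $r_2=r$ if $|y|\ge|x|$. Finally, $r(sy,y)=|y|$ and $r(0,y)=|y|/(2c_0)$.

Further constants are chosen in the order
$$
\eta\ (\text{small}),\quad B,\ C_1,\ C_2\ (\text{large}),\quad\tau\ (\text{small}),\quad M,\ K\ (\text{large}),\quad\delta\ (\text{small}).
$$
None of them depends on the source. Define $R$ by $\kappa(\rho_1)=e^{R^2/\delta}$. Since $\kappa(\rho_1)\ge\mathcal V_m^{1/m}$, we may assume $R$ is as large as we like. The constants implicit in $O(\eta)$ depend only on $m$ and $s$. The letters $c,C$ denote positive constants independent of the source, and $o(1)$ refers to $R\to\infty$.

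Keep the first $m$ pairs of the source, and put $\Lambda_i=(\delta\kappa(\rho_i))^{1/2}$ and $\Lambda=\mathrm{diag}(\Lambda_i)$. Using (G2), lower $\rho_m$ until $\det\Lambda=\delta^{-2m}$. Then lower each $\Lambda_i\in(\delta^{1/2},\delta^{-1/2})$ to $\delta^{1/2}$. This leaves $\rho_1$ unchanged. Each coordinate is now either *strong* ($\Lambda_i\ge\delta^{-1/2}$) or *weak* ($\Lambda_i\le\delta^{1/2}$), the first is strong, and
$$
\delta^{-m}\le\det\Lambda\le\delta^{-2m},\qquad\rho_i\ge e^{-CR^2}.\tag{A.3}
$$

Put $\|u\|=\max_{i\text{ strong}}\Lambda_i|u_i|$. Let $\Delta$ be the sum of the Euclidean norms of the five vectors
$$
\Lambda(U-V),\quad\Lambda(\rho^{-1}-\mathbf I)U,\quad\Lambda(\rho^{-1}-\mathbf I)V,\quad(\Lambda_iU_i)_{i\text{ weak}},\quad(\Lambda_iV_i)_{i\text{ weak}}.
$$
Each is centred Gaussian with covariance at most $\delta\mathbf I$. Hence
$$
\mathbb E\,e^{\Delta^2/(100\delta)}\le2^{m/2},\qquad|U_1-V_1|\le\Delta.\tag{A.4}
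$$

Until Step 7, the two sides use only the folded vectors $\bar U=(|U_1|,U_2,\dots,U_m)$ and $\bar V$. Note that $\|\bar U-\bar V\|\le\Delta$.

### *Step 2: boxes*

Let $R_j=(1+\eta)^jR$ for $j\ge0$. Call $\{0\le u_1<aR\}$ the *centre* and $\{aR_j\le u_1<aR_{j+1}\}$ *shell* $j$. Tile $\mathbb R^m$ by translates $y_n+Q_j$ of
$$
Q_j=\prod_{i=1}^m\big[-\eta R_j(\Lambda_i\wedge1),\ \eta R_j(\Lambda_i\wedge1)\big).
$$
We use the following families of tiles.

* Family $j$ consists of the translates of $Q_j$ meeting $\{|y|\le qR_{j+1}\}$. It belongs to shell $j$, and for its tiles we put $s_n=s$.
* Family $*$ consists of the translates of $Q_0$ meeting $\{|y|\le c_0R\}$. It belongs to shell $0$, and for its tiles we put $s_n=0$.

Each family is taken twice, once with *type* 1 and once with type 2.

To each tile $n$ belonging to shell $j$ we assign a point $u_n$, with weak coordinates zero and $|u_{n,i}|\le\eta R_j$ for $i\ge2$. We require the *boxes* $\{\|u-u_n\|<R_j\}$ to be disjoint and contained in shell $j$. At most $4(3/\eta)^m/\prod_{\text{weak}}\Lambda_i$ boxes are needed in a shell, and a grid provides at least $(\eta/4)^m\prod_{\text{strong}}\Lambda_i$. The assignment is therefore possible by (A.3). This count is the reason the volume appears in the theorem.

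The *core* of box $n$ is $u_n+\Lambda^{-1}Q_j$. The map
$$
u\mapsto y=y_n+\Lambda(u-u_n)\tag{A.5}
$$
sends it bijectively onto its tile. For each family and type, let $h$ be the density, on the union of the tiles, of the image under (A.5) of the law of $\bar U$ restricted to the cores. By (A.3),
$$
h\ge c\exp\big(-(a+O(\eta))^2R_j^2/2\big).\tag{A.6}
$$

On a box of type 1, put
$$
\xi(u)=(\xi_1(u),\xi_2(u))=\big(1-\|u-u_n\|/R_j\big)\,(s_ny_n,\ y_n).
$$
On a box of type 2, exchange the two components. Outside the boxes, put $\xi=0$. Since $|y_n|\le R_j$, we have $|\xi_i(u)-\xi_i(u')|\le\|u-u'\|$. In shell $j$,
$$
r_1(\xi)\le(q+O(\eta))R_j\ \text{ on boxes of type 2},\qquad r_2(\xi)\le(q+O(\eta))R_j\ \text{ elsewhere}.\tag{A.7}
$$

### *Step 3: the basic rule*

Fix a Lipschitz probability density $\nu$ supported in the unit ball, and put $\tilde\nu=\nu*\gamma_{2\delta}$. Let $g=e^{-MR_j^2}$ on shell $j$ and $g=g_0:=e^{-MR^2}$ on the centre.

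On observing $u$, side $i$ emits with probability $g(u)$ a *free* output, with density $\gamma_{\tau+2\delta}$. Otherwise it emits a *regular* output. In the shells, the regular output is as follows.

* If $u$ lies in a box $n$ of type $3-i$ and $\|u-u_n\|\le2\eta R_j$, side $i$ *relays*. It outputs $y_n+\Lambda(\rho^{-1}u-u_n)$ plus $\mathcal N(0,\delta\mathbf I)$ noise.
* Elsewhere it uses the *default* density $\tilde\nu(\cdot-\xi_i(u))$.

Define the events
$$
\mathcal B_1=\big\{\Delta>\eta\max\{R,|U_1|\wedge|V_1|\}\big\},\qquad\mathcal O=\{|U_1|\wedge|V_1|\ge aR\}\setminus\mathcal B_1.
$$
Off $\mathcal B_1$, if $\bar U$ or $\bar V$ lies in shell $j$, then $\Delta\le\eta R_j$. In particular, if one side relays, the other is in the same box.

On $\mathcal O$, side 2 therefore uses its default when $\bar U$ is in a box of type 2, and side 1 uses its default otherwise. The joint subdensity of two regular outputs on $\mathcal O$ splits accordingly as
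$$
D_1^{[0,2\delta]}+D_2^{[2\delta,0]}.
$$
Here $D_1$ is a mixture of functions $(\gamma_v\otimes\nu)(\cdot-\zeta)$ with $v\in\{\delta,2\delta\}$. The part coming from $\bar U$ in shell $j$ has mass at most $2e^{-a^2R_j^2/2}$. Its points $\zeta$ lie within $O(\eta)R_j$ of $\xi(\bar U)$, so $r_1(\zeta)\le q'R_j$ by (A.7). The same holds for $D_2$, with the variables exchanged and $r_2$ in place of $r_1$.

The triangle inequality gives $(1+\eta)r_1(z)^2\le(1+2\eta)r_1(\zeta)^2+C_\eta|z-\zeta|^2$, where $C_\eta$ does not depend on $\delta$. Hence, for small $\delta$,
$$
(\gamma_v\otimes\nu)(z-\zeta)\le C\exp\Big(\tfrac{1+2\eta}2r_1(\zeta)^2-\tfrac{1+\eta}2r_1(z)^2\Big).\tag{A.8}
$$
Since $(1+2\eta)q'^2<a^2$, summing over the shells gives
$$
D_i\le o(1)\,e^{-(1+\eta)r_i^2/2}.\tag{A.9}
$$

### *Step 4: the centre*

Put $t_i^\circ=t\,e^{-r_i^2/2}/(e^{-r_1^2/2}+e^{-r_2^2/2})$, and let $t_1=(t_1^\circ)^{[2\delta,0]}$ and $t_2=(t_2^\circ)^{[0,2\delta]}$. Since $\min\{r_1,r_2\}=r$, we have $t_i^\circ\asymp e^{-r_i^2/2}$. Thus, for small $\delta$,
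$$
t^{[2\delta,2\delta]}=t_1^{[0,2\delta]}+t_2^{[2\delta,0]},\qquad c\,e^{-(1+\eta)r_i^2/2}\le t_i\le Ce^{-(1-\eta)r_i^2/2}.
$$
By (A.9), $t_i/2\le t_i-D_i\le t_i$. Moreover, $t_i-D_i$ is Lipschitz with constant $C$.

Define the weights $\omega_i=\exp(-R^2-b^2r_i^2/2)$. Choose $B$ so that $t_i\le\omega_i/4$ outside the cube $[-BR,BR]^{2m}$. Put $\mu=e^{-C_1R^2}$, and choose $C_1$ so that:

* inside the cube, $\min\{t_i/2,\omega_i\}\ge12\mu$;
* everywhere, $t_i(z)/2\ge e^{-C_1(R^2+|z|^2)}$.

Since $R$ is taken large last, $B$ and $C_1$ do not depend on the later constants.

Divide the cube into cells of side between $\mu^2/2$ and $\mu^2$. On each cell, let $P_i$ be the value of $t_i-D_i$ at its midpoint, minus $2\mu$. Outside the cube, let $P_i=0$. Then $P_i\ge0$. The residual $f_i^0=t_i-D_i-P_i$ lies in $[\mu,3\mu]$ on the cube, so everywhere
$$
e^{-C_1(R^2+|z|^2)}\le f_i^0(z)\le\omega_i(z)/4.\tag{A.10}
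$$

To each $i$ and each cell $A\times A'$, assign an interval of $[0,aR)$ to which $|U_1|$ gives probability $(1-g_0)^{-2}\int_{A\times A'}P_i$. On this interval, the regular output of side 1 is uniform on $A$ and that of side 2 is uniform on $A'$. Side $3-i$ adds $\mathcal N(0,2\delta\mathbf I)$ noise. On the remaining interval, both sides use $\tilde\nu$.

We check that these intervals fit. Since $U_1+V_1$ and $U_1-V_1$ are independent, any given number separates $|U_1|$ from $|V_1|$ with probability at most
$$
C\sqrt{1-\rho_1}\le Ce^{-R^2/(2\delta)}.\tag{A.11}
$$
Together with (A.4) and $M>C_1$, this gives $\int(D_1+D_2)\ge\mathbb P(|U_1|\ge aR)-o(\mu)$. Since $\int f_1^0\ge\mu$,
$$
\int(P_1+P_2)\le\mathbb P(|U_1|<aR)-\mu+o(\mu).
$$
As $g_0=o(\mu)$, there is enough room.

### *Step 5: adjusting the rule on the cores*

Let $f=(f_1,f_2)$ be Borel functions, possibly signed, with $\|f\|_\omega:=\max_i\sup|f_i|/\omega_i\le1$. Put
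$$
\psi_1=\gamma_{2\delta}*\int(f_1\mathbb 1_{\{r_1<c_0R\}})(x,\cdot)\,dx,\qquad\psi_2=\gamma_{2\delta}*\int(f_2\mathbb 1_{\{r_2<c_0R\}})(\cdot,y)\,dy.
$$
To the families of type 1, attach the functions
$$
F_*=f_1\mathbb 1_{\{r_1<c_0R\}}+\psi_2\otimes\nu,\qquad F_0=f_1\mathbb 1_{\{c_0R\le r_1<R_1\}},\qquad F_j=f_1\mathbb 1_{\{R_j\le r_1<R_{j+1}\}}\quad(j\ge1).
$$
Since $|y|\le qr_1$, each vanishes unless $y$ lies in a tile of its family.

Let $u$ lie in a core of type 1, with attached function $F$ and with $y$ given by (A.5). Side 1 adds to its default density the function
$$
x\mapsto\frac{F(x,y)-\tilde\nu(x-\xi_1(u))\int F(x',y)\,dx'}{(1-g(u))^2\,h(y)},\tag{A.12}
$$
which has integral zero. By (A.6), both $\sup_x|F|/h$ and $\int|F|\,dx/h$ are $o(1)$, uniformly over the families. For $j\ge1$ this uses $b>a+O(\eta)$, and for the other two families it uses the factor $e^{-R^2}$ in $\omega_i$. So for $f\ge0$ the adjusted rule is a probability density. Side 2 makes the symmetric adjustment on cores of type 2.

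We first compute the effect of (A.12) under an idealization. Whenever $\bar U$ is in core $n$, pretend that side 2 has the same value of $g$ and applies the relay formula of box $n$ to $(\mathrm{sgn}(U_1)V_1,V_2,\dots,V_m)$. Off $\mathcal B_1$, this is what really happens. Given $U$, the vector $\Lambda\rho^{-1}V$ is $\mathcal N(\Lambda U,\delta\mathbf I)$. The idealized regular output of side 2 is therefore exactly $\mathcal N(y,2\delta\mathbf I)$.

The type 1 families $j\ge0$ then contribute
$$
\big(f_1\mathbb 1_{\{r_1\ge c_0R\}}\big)^{[0,2\delta]}-(\Pi f_1)^{[2\delta,0]},\qquad \Pi f_1:=\int_{\{r_1\ge c_0R\}}f_1(z)\,(\nu\otimes\gamma_{2\delta})(\cdot-\zeta(z))\,dz.
$$
Here $\zeta(x,y)=(\xi_1(u),y)$, where $u$ is the core point corresponding to $y$ in the family serving $(x,y)$. This point is within $O(\eta)R_j$ of $(sy,y)$, and $R_j\le r_1(z)/c_0$. Hence
$$
r_2(\zeta(z))\le|y|+O(\eta)R_j\le q'r_1(z).
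$$
By (A.8) with the variables exchanged,
$$
|\Pi f_1|\le C\|f\|_\omega\,\omega_2\int_{\{r_1\ge c_0R\}}e^{-(b^2-(1+2\eta)q'^2)r_1^2/2}\,dz=o(1)\,\|f\|_\omega\,\omega_2.\tag{A.13}
$$
Define $\Pi f_2$ symmetrically. Both operators preserve positivity.

Family $*$ of type 1 has $\xi_1=0$, so it contributes
$$
\big(f_1\mathbb 1_{\{r_1<c_0R\}}\big)^{[0,2\delta]}+\psi_2\otimes\tilde\nu-\tilde\nu\otimes\psi_1-\Big(\int\psi_2\Big)\tilde\nu\otimes\tilde\nu.
$$
The two middle terms cancel against those of family $*$ of type 2.

In the centre, we idealize by pretending that $|V_1|$ lies in the same interval as $|U_1|$. Adding all contributions, the true joint subdensity of two regular outputs is
$$
(P_1+D_1+f_1-\Pi f_2)^{[0,2\delta]}+(P_2+D_2+f_2-\Pi f_1)^{[2\delta,0]}+\ell(f)\,\tilde\nu\otimes\tilde\nu+\mathcal E.\tag{A.14}
$$
Here $\ell(f)$ is a real number, and $\mathcal E$ is the difference between the true and the idealized contributions.

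### *Step 6: the fixed point*

Let $\mathcal B_2$ be the event that $|U_1|$ and $|V_1|$ lie in different intervals of Step 4, counting $[aR,\infty)$ as one interval. Off $\mathcal B=\mathcal B_1\cup\mathcal B_2$, the true and idealized contributions agree. So $\mathcal E$ is an expectation over $\mathcal B$ of a bounded number of products of a function of $x$ and a function of $y$.

Each factor is a regular output density, an idealized one, or a function (A.12). By inspection of Steps 3–5, each is bounded in absolute value by
$$
\exp\Big(C_2R^2-\frac{(|x|-T)_+^2}{4\delta}\Big)\le\exp\big(C_2R^2+2K'T^2-K'|x|^2\big),\qquad T=C_2(R+|U_1|+\Delta),\tag{A.15}
$$
for any $0<K'\le1/(8\delta)$. The constant $C_2$ depends only on the constants chosen before it. We take it so large that there are at most $e^{C_2R^2}$ intervals.

On $\mathcal B_1$ we have $R+|U_1|\le3\Delta/\eta$. So (A.4) gives, for small $\delta$,
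$$
\mathbb E\big[e^{2C_2R^2+4KT^2};\mathcal B_1\big]\le Ce^{-\eta^2R^2/(200\delta)}.
$$
On $\mathcal B_2\setminus\mathcal B_1$ we have $T\le4C_2R$, and $\mathbb P(\mathcal B_2)\le Ce^{C_2R^2-R^2/(2\delta)}$ by (A.11). Since $\delta$ is chosen after $K$, (A.15) with $K'=K$ yields
$$
|\mathcal E(z)|\le e^{-K(R^2+|z|^2)}.\tag{A.16}
$$

Write $\hat\gamma=\gamma_{\tau+2\delta}$. Take $\tau\le1/(8C_1)$ and $\delta\le\tau/2$, so that $\hat\gamma(x)\le Ce^{-2C_1|x|^2}$. Apply the centring $p\mapsto p-(\int p)\hat\gamma$ to $\mathcal E$ in each of its two variables, and call the result $\mathcal E^\circ$. It has zero marginals. The difference $\mathcal E-\mathcal E^\circ$, together with all contributions involving a free output, has the form $e_1\otimes\hat\gamma+\hat\gamma\otimes e_2$.

Both $g(\bar U)$ and $g(\bar V)$ are at most $\exp(-M(R^2+U_1^2)/4+M\Delta^2)$. Use (A.15) with $K'=2C_1$, and take $M$ large and $K\ge2C_1$. With (A.4) and (A.16), this gives
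$$
|e_i(x)|\le Ce^{-2C_1(R^2+|x|^2)}\qquad\text{whenever }\|f\|_\omega\le1.\tag{A.17}
$$

Consider the equations
$$
f_1=f_1^0+\Pi f_2-e_1\otimes\gamma_\tau,\qquad f_2=f_2^0+\Pi f_1-\gamma_\tau\otimes e_2.\tag{A.18}
$$
By (A.10) and (A.17), the last terms are bounded in absolute value by $o(1)f_i^0$. They are polynomials of degree at most two in $f$. By polarization, their Lipschitz constants on the unit ball of $\|\cdot\|_\omega$ are therefore $o(1)$ as well.

By (A.10) and (A.13), the right-hand side of (A.18) maps the complete set $\{f\ge0,\ \|f\|_\omega\le1\}$ into itself and is a contraction. Take its fixed point. By (A.14), the joint density of the two outputs is now
$$
t^{[2\delta,2\delta]}+\ell(f)\,\tilde\nu\otimes\tilde\nu+\mathcal E^\circ.
$$
Integrating shows that $\ell(f)=0$.

### *Step 7: cancelling the remainder*

Let both sides add independent $\mathcal N(0,\tau\mathbf I)$ noise. Call the resulting conditional output densities $p_1(x|u)$ and $p_2(y|u)$. They are even in $u_1$, and
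$$
\mathbb E\,p_1(\cdot|U)\otimes p_2(\cdot|V)=t^{[\tau+2\delta,\tau+2\delta]}+(\mathcal E^\circ)^{[\tau,\tau]}.\tag{A.19}
$$
Put $\tilde\gamma=\gamma_{2\tau+2\delta}$. Because of the free outputs,
$$
p_i(\cdot|u)\ge e^{-MR^2-4Mu_1^2}\,\tilde\gamma.\tag{A.20}
$$

*Expansion of the remainder.* The orthonormal Hermite functions $H_n$ are bounded by $1$ (Indritz, 1961). For multi-indices $\beta\in\mathbb N_0^m$, it follows that
$$
|\partial^\beta\gamma_\tau|\le C\tau^{-|\beta|/2}\sqrt{\beta!}\,\tilde\gamma.
$$
We also have $|y^\beta|e^{-K|y|^2/2}\le K^{-|\beta|/2}\sqrt{\beta!}$. Insert the Taylor series
$$
\gamma_\tau(y-y')=\sum_\beta\frac{(-y')^\beta}{\beta!}\,\partial^\beta\gamma_\tau(y)
$$
into $\mathcal E^{[\tau,\tau]}$, use (A.16) with $K\tau\ge(2e)^4$, and centre each factor with respect to $\tilde\gamma$. After balancing the two factors of each term, we obtain
$$
(\mathcal E^\circ)^{[\tau,\tau]}=\sum_\beta A_\beta\otimes B_\beta,\qquad\int A_\beta=\int B_\beta=0,\qquad|A_\beta|,|B_\beta|\le Ce^{-KR^2/2}(2e)^{-|\beta|}\tilde\gamma.\tag{A.21}
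$$

*Odd functions of the source.* We claim that there are functions $\varphi_\beta$, odd in $u_1$, such that
$$
\mathbb E\,\varphi_\beta(U)\varphi_{\beta'}(V)=\mathbb 1_{\{\beta=\beta'\}},\qquad|\varphi_\beta(u)|\le e^{R^2+|\beta|-4Mu_1^2}.\tag{A.22}
$$

First consider a scalar standard Gaussian pair $(Z,Z')$ with correlation $\varrho\in(0,1)$, and let $N\ge0$. Put
$$
A=\frac1{1-\varrho^2}+2N,\qquad A'=\frac{\varrho}{1-\varrho^2},\qquad w=\sqrt{A^2-A'^2}.
$$
Multiply the density of $(Z,Z')$ by $e^{-N(u^2+u'^2)}$, and regard it as a kernel on $L^2(\mathbb R)$. By Mehler's formula, it has the orthonormal eigenfunctions $w^{1/4}H_n(\sqrt w\,u)$, with eigenvalues
$$
\big(2\pi(1-\varrho^2)(A+w)\big)^{-1/2}\Big(\frac{A'}{A+w}\Big)^n.
$$
Multiply each eigenfunction by $e^{-Nu^2}$ and divide by the square root of its eigenvalue. This gives functions $\chi_n$, of the same parity as $n$, with $\mathbb E\chi_n(Z)\chi_{n'}(Z')=\mathbb 1_{\{n=n'\}}$. We use two cases.

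* For coordinate 1, take $\varrho=1-R^{-4m}$ and $N=16M$. Then $w\le CR^{2m}$ and $(A+w)/A'\le1+CR^{-2m}$. Hence $|\chi_n(u)|\le CR^{m/2}\exp(CR^{-2m}n-16Mu^2)$.
* For coordinate $i\ge2$, take $\varrho=\rho_i\wedge\frac12$ and $N=0$. Then $(A+w)/A'\le2/\varrho$. Hence $|\chi_n|\le C\exp(CR^2n)$, by (A.3).

In both cases $\varrho\le\rho_i$. Replace $\chi_n(u)$ by $\mathbb E\chi_n\big(\sqrt{\varrho/\rho_i}\,u+\sqrt{1-\varrho/\rho_i}\,Z\big)$. This transfers the orthogonality to $(U_i,V_i)$. It preserves parity, and it preserves the bounds if $16M$ is weakened to $4M$.

Taking products over the coordinates gives functions indexed by $\alpha\in\mathbb N_0^m$ and bounded by
$$
CR^{m/2}e^{G(\alpha)-4Mu_1^2},\qquad G(\alpha)=C\big(R^{-2m}\alpha_1+R^2(\alpha_2+\dots+\alpha_m)\big).
$$
For every $n\ge0$, the number of $\alpha$ with $\alpha_1$ odd and $G(\alpha)\le n+1$ is at least
$$
c\,(n+1)^mR^{2m}R^{-2(m-1)}\ge(n+1)^m\ge\#\{\beta:|\beta|\le n\}.
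$$
Treating the $\beta$ in order of increasing $|\beta|$, we obtain an injection $\beta\mapsto\alpha$ with $\alpha_1$ odd and $G(\alpha)\le|\beta|+1$. This proves (A.22).

*Conclusion.* Define
$$
\tilde p_1(x|u)=p_1(x|u)-\sum_\beta\varphi_\beta(u)A_\beta(x),\qquad\tilde p_2(y|u)=p_2(y|u)+\sum_\beta\varphi_\beta(u)B_\beta(y).
$$
With $K\ge2M+4$, (A.20)–(A.22) show that the series converge absolutely and that $\tilde p_1,\tilde p_2$ are probability densities for every $u$.

The law of the source is invariant under $(U_1,V_1)\mapsto(-U_1,-V_1)$. Products of an even and an odd term therefore have expectation zero. By (A.21) and (A.22), the product of the two series has expectation $-(\mathcal E^\circ)^{[\tau,\tau]}$. With (A.19), we conclude that
$$
\mathbb E\,\tilde p_1(\cdot|U)\otimes\tilde p_2(\cdot|V)=t^{[\tau+2\delta,\tau+2\delta]}.
$$
Choosing $\tau$ so small that $s/(1+2\tau)\ge\sigma_1$ completes the proof. ∎

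## Proof of Theorem 3

Realize $\mathbf Y$ as a local transformation of $\mathbf X$, and let $(\mathbf X',\mathbf Y')$ be an independent copy. For $J\subset\{1,\dots,k\}$, exchange $(\mathbf X_i,\mathbf Y_i)$ with $(\mathbf X_i',\mathbf Y_i')$ for all $i\in J$. The product of the local kernels is unchanged by this exchange. Hence the new law has density
$$
\Gamma_J^{\mathbf X}=\exp\Big(\sum_{i\in J,\ j\notin J}(\mathbf X_i-\mathbf X_i')^{\mathrm T}(\mathbf R^{-1})_{ij}(\mathbf X_j-\mathbf X_j')\Big)
$$
with respect to the old one. Its $(\mathbf Y,\mathbf Y')$-marginal has the analogous density $\Gamma_J^{\mathbf Y}$. Therefore $\mathbb E[\Gamma_J^{\mathbf X}\,|\,\mathbf Y,\mathbf Y']=\Gamma_J^{\mathbf Y}$.

Put $\mathcal Q_{\mathbf X}(x)=x^{\mathrm T}(\boldsymbol\Omega_0-\mathbf R^{-1})x$, and define $\mathcal Q_{\mathbf Y}$ likewise. The geometric mean of $\Gamma_J^{\mathbf X}$ over all $J$ is $\exp(-\mathcal Q_{\mathbf X}(\mathbf X-\mathbf X')/4)$. Hölder's inequality gives
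$$
\mathbb E\big[e^{-\mathcal Q_{\mathbf X}(\mathbf X-\mathbf X')/4}\,\big|\,\mathbf Y,\mathbf Y'\big]\le e^{-\mathcal Q_{\mathbf Y}(\mathbf Y-\mathbf Y')/4}\quad\text{a.s.}\tag{A.23}
$$

Choose linear coordinates $\xi$ in which $\mathbf X$ is standard normal and $\mathcal Q_{\mathbf X}$ is diagonal, with decreasing entries. These entries are the eigenvalues of $\mathbf R\boldsymbol\Omega_0-\mathbf I$, and all exceed $-1$. Choose coordinates $\zeta$ for $\mathbf Y$ in the same way. We may assume $\theta_m(\mathbf Y)>0$.

Change the law by giving $\zeta_1,\dots,\zeta_m$ variance $L$, while keeping the conditional law of $\mathbf X$ given $\mathbf Y$. Then (A.23) remains valid. The divergence of the new law from the old is at most $mL/2$, so (A.1) gives $\mathbb E|\xi|^2\le mL+o(L)$.

Put $S_i=\theta_i(\mathbf X)^{1/2}\xi_i$ for those $i$ with $\theta_i(\mathbf X)>0$, and $T_i=\theta_i(\mathbf Y)^{1/2}\zeta_i$ for $i\le m$. Let $Z=(\zeta_i-\zeta_i')_{i>m}$, which is $\mathcal N(0,2\mathbf I)$. Then
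$$
\mathcal Q_{\mathbf X}(\mathbf X-\mathbf X')\le|S-S'|^2,\qquad\mathcal Q_{\mathbf Y}(\mathbf Y-\mathbf Y')\ge|T-T'|^2-|Z|^2.
$$
By (A.23) and Hölder's inequality,
$$
\mathbb E\,e^{(|T-T'|^2-|S-S'|^2)/16}\le\big(\mathbb E\,e^{|Z|^2/12}\big)^{3/4},
$$
which is finite and does not depend on $L$. Lemma 1 applies with $a_i=\theta_i(\mathbf X)$ and $b_i=\theta_i(\mathbf Y)$, and gives the result. ∎
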